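\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\e}{{\bf e}}
\newcommand{\B}{{\cal B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Approximating the Solution of a Symmetric M-Tensor Equation from Below:
the Exact Dimension-Free Evaluation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The methods of Li, Guan and Wang approach the solution of an M-tensor equation from below. We determine how far such methods can be improved when the tensor is accessed by evaluating the equation. For every order $m\ge3$ and every $\kappa\ge4$, we consider a class of symmetric equations with diagonal dominance between $1/\kappa$ and $2/\kappa$. On this class their basic method with unit step has mean error at most $\frac12(1-1/\kappa)^k$ after $k$ evaluations. We prove that, in the worst case over all dimensions, no deterministic or randomized method that returns a lower bound for the solution has a smaller error. Thus order $\kappa\ln(1/\eps)$ evaluations are necessary for mean error $\eps$, although $O(\sqrt\kappa\ln(1/\eps))$ suffice when errors of both signs are allowed. For deterministic methods, $\eps\le1/200$, and dimension $n\ge(m\kappa/\eps)^8$ divisible by $m$, we show that the optimal number of evaluations has order $\min\{\kappa\ln(1/\eps),\sqrt{\kappa\ln(1/\eps)\ln n}\}$.
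\end{abstract}

{\bf Keywords} M-tensor equation, monotone iterative method, lower bound, randomized method.

\section{Introduction}

Consider the problem of finding $x\in R^n_+$ such that
\begin{equation}\label{eq}
F(x)={\cal M}x^{m-1}-b=0,
\end{equation}
where ${\cal M}$ is a tensor of order $m\ge3$ and dimension $n$, and
\[
({\cal M}x^{m-1})_i=\sum_{i_2,\ldots,i_m}{\cal M}_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\]
We assume that ${\cal M}$ is a strong M-tensor. This means that ${\cal M}=c{\cal I}-\B$, where ${\cal I}$ is the identity tensor, $\B\ge0$, and $c$ exceeds the spectral radius of $\B$. The matrix $M=({\cal M}_{ij\ldots j})$ is its majorization matrix. We write $d=m-1$, $\e=(1,\ldots,1)^T$, and $x^{[t]}$ for the componentwise power.

Li, Guan and Wang \cite{LGW} introduced the sequential M-matrix equation method (S-MEQM)
\begin{equation}\label{smeqm}
x_{k+1}^{[d]}=x_k^{[d]}-\alpha M^{-1}F(x_k).
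\end{equation}
If $0<\alpha\le1$ and $x_0$ lies in ${\cal S}=\{x\ge0\mid F(x)\le0\}$, the iterates stay in ${\cal S}$ and increase to a solution. Every iterate is therefore a lower bound for that solution. The same paper tries two improvements. One is an approximate Newton method, which reuses the previous step and rejects trial points outside ${\cal S}$. The other is to take $\alpha\in(1,2)$. Both are faster in the reported experiments, and neither comes with a better error bound. The following example shows why such a bound may be expected.

\medskip\noindent
{\bf Example 1.1.} Let $M=I$, ${\cal M}\e^d=b=\e/\kappa$ and $x_0^{[d]}=\e/2$. The solution is $\e$, and $x_k^{[d]}=(1-\frac12(1-\alpha/\kappa)^k)\e$. Every $\alpha\in(1,\kappa]$ gives a monotone sequence that is faster than the unit step.

\medskip
The next example contains the obstruction.

\medskip\noindent
{\bf Example 1.2.} The gradient of the cubic form
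\[
v_1w_2w_3+w_1v_2w_3+w_1w_2v_3-v_1v_2v_3-2w_1w_2w_3
\]
vanishes wherever $v=w$. Adding a multiple of this form to $\B x^3$ makes the unknowns $v$ depend on the unknowns $w$, and it can lower the solution. Yet no evaluation of $F$ at a point with $v=w$ detects the change.

\medskip
We work with a class of equations that looks favorable to acceleration. Let $\kappa\ge4$ and $\rho=1-1/\kappa$. The class ${\cal C}(n,\kappa)$ consists of the equations (\ref{eq}) with ${\cal M}={\cal I}-\B$ and $b=\e/\kappa$, where $\B$ is symmetric and nonnegative, all entries $\B_{ij\ldots j}$ vanish, and the vector of row sums $s=\B\e^d$ satisfies
\begin{equation}\label{class}
(1-2/\kappa)\e\le s\le\rho\e .
\end{equation}
Here $M=I$. We shall see that there is a unique nonnegative solution $x^*$ and that $y^*=(x^*)^{[d]}$ lies between $\e/2$ and $\e$.

A \emph{method} knows $m$, $n$ and $\kappa$. It evaluates $F$ at adaptively chosen points of $R^n$, called queries, and returns a vector $\hat y$. Its rules are arbitrary Borel functions of the earlier answers and, if it is randomized, of an independent random seed. Arithmetic is exact and only evaluations are counted. We call $\hat y$ a \emph{lower $\eps$-solution} if
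\[
\hat y\le y^*\qquad\mbox{and}\qquad \frac1n\|\hat y-y^*\|_1\le\eps .
\]
The last quantity is the mean error. The first condition holds whenever $\hat y=\hat x^{[d]}$ with $\hat x\in{\cal S}$. The model includes the methods of \cite{LGW}, Anderson acceleration and matrix-free Newton--Krylov methods. It excludes methods that read the entries of $\B$ directly.

Ding and Wei \cite{DW} proved that (\ref{eq}) has a unique positive solution when $b>0$ and extended the classical stationary iterations to it. The case $\alpha=1$ of (\ref{smeqm}) is a splitting method of Liu, Li and Vong \cite{LLV}. Guo \cite{Guo} used splittings to compute the extremal nonnegative solutions. Li, Xu and Guan \cite{LXG} studied Newton's method, and Anderson acceleration was applied in \cite{LHL,NDSZ}. These papers analyze particular methods.

Lower bounds for all methods are known for linear systems in the Euclidean norm. For positive definite matrices with condition number $\kappa$, the optimal number of products has order $\sqrt\kappa\ln(1/\eps)$. See Nemirovski and Yudin \cite{NY} for deterministic methods, and Derezi\'nski, Epperly and Meyer \cite{DEM} and Shamir \cite{Sh} for randomized ones. Those proofs use rotations, which destroy the sign pattern needed here. The closest statement to ours that we know is due to Goyal and Grand-Cl\'ement \cite{GG}. They showed that a class of first-order methods cannot beat value iteration on general Markov decision processes, and they obtained an accelerated asymptotic rate for reversible chains. Our lower bound holds under symmetry, for the mean error, and without any restriction on how queries and outputs are formed.

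Our results for the classes ${\cal C}(n,\kappa)$ are as follows. Implied constants depend only on $m$.
\begin{itemize}
\item[(i)] With $k$ evaluations the unit-step S-MEQM finds a lower $\frac12\rho^k$-solution. For each $\eps<\frac12\rho^k$ there is a dimension in which every method with $k$ evaluations, even a randomized one, finds a lower $\eps$-solution with arbitrarily small worst-case probability (Theorems \ref{th:upper} and \ref{th:main}). This is the main result. The dimension in its proof is very large.
\item[(ii)] If the condition $\hat y\le y^*$ is dropped, $O(\sqrt\kappa\ln(1/\eps))$ evaluations suffice in every dimension (Theorem \ref{th:two}). This application of Nesterov's method shows that the sign condition causes the lower bound.
\item[(iii)] Let $\eps\le1/200$, and let $n\ge(m\kappa/\eps)^8$ be divisible by $m$. The optimal number of evaluations for a deterministic method to find a lower $\eps$-solution has order $\min\{\kappa\ln(1/\eps),\sqrt{\kappa\ln(1/\eps)\ln n}\}$ (Theorem \ref{th:dim}).
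\end{itemize}

Section 2 gives the dimension-free upper bounds and the tools for our constructions. Section 3 proves the main result. Section 4 treats a fixed dimension, and Section 5 concludes.

\section{A Class of Symmetric M-Tensor Equations}

Fix an equation in ${\cal C}(n,\kappa)$. The spectral radius of $\B$ is at most its largest row sum, so ${\cal M}$ is a strong M-tensor and a positive solution $x^*$ exists \cite{DW}. For $y\ge0$ put $G(y)=\B(y^{[1/d]})^d$. This map is order preserving and homogeneous of degree one, and $F(y^{[1/d]})=y-G(y)-b$.

We denote by $\av(z)$ the mean of the entries of a vector $z$, and by $B$ the matrix with $B_{ij}=\sum_{i_3,\ldots,i_m}\B_{iji_3\ldots i_m}$.

\begin{lemma}\label{lm:basic}
The following statements hold.
\begin{itemize}
\item[(i)] Let $y\ge0$ and $t>0$. If $y-G(y)\le tb$, then $y\le ty^*$. If $y-G(y)\ge tb$, then $y\ge ty^*$. In particular, the nonnegative solution is unique and $\e/2\le y^*\le\e$.
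\item[(ii)] The vector $u=\e-y^*\ge0$ satisfies
\begin{equation}\label{deficit}
u\ge\rho\e-s+Bu
\end{equation}
and
\begin{equation}\label{mean}
\av(u)\le\kappa\,(\rho-\av(s)).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose $y,y'\ge0$ and $y-G(y)\le tb\le y'-G(y')$. Then $y'>0$. Let $c=\max_j y_j/y_j'$ be attained at $i$. We have
\[
cy_i'=y_i\le tb_i+cG_i(y')\le tb_i+c(y_i'-tb_i),
\]
so $c\le1$. Taking one of the two vectors to be $ty^*$ gives the two implications. By (\ref{class}) they apply, with $t=1$, to $\e/2$ and to $\e$ respectively.

(ii) The inequality of arithmetic and geometric means (AM--GM) gives $G(y^*)\le By^*=s-Bu$. Since $u=\rho\e-G(y^*)$, we obtain (\ref{deficit}). Next,
\[
\sum_i\frac{G_i(y^*)}{y_i^*}=\sum_{i_1,\ldots,i_m}\B_{i_1\ldots i_m}
\frac{x^*_{i_2}\cdots x^*_{i_m}}{(x^*_{i_1})^d}\ge\sum_is_i .
\]
Indeed, $\B$ is symmetric, and the $m$ fractions obtained by shifting the indices cyclically have product one, hence mean at least one. Finally,
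\[
1=\frac{1}{\kappa y_i^*}+\frac{G_i(y^*)}{y_i^*}\ge\frac{1+u_i}{\kappa}+\frac{G_i(y^*)}{y_i^*}.
\]
Averaging over $i$ proves (\ref{mean}).
\end{proof}

\begin{theorem}\label{th:upper}
Let $\alpha=1$ and $x_0^{[d]}=\e/2$. On ${\cal C}(n,\kappa)$, the S-MEQM produces a lower $\frac12\rho^k$-solution $y_k=x_k^{[d]}$ with $k$ evaluations.
\end{theorem}

\begin{proof}
The iteration is $y_{k+1}=b+G(y_k)$. If $(1-t)y^*\le y_k\le y^*$ with $t\in[0,1]$, then
\[
y^*\ge y_{k+1}\ge b+(1-t)(y^*-b)\ge(1-\rho t)y^*,
\]
because $b\ge y^*/\kappa$. At $k=0$ we may take $t=1/2$.
\end{proof}

\begin{theorem}\label{th:two}
For $0<\eps\le1/2$, a deterministic method attains $\frac1n\|\hat y-y^*\|_1\le\eps$ on ${\cal C}(n,\kappa)$ with $O(\sqrt\kappa\ln(1/\eps))$ evaluations.
\end{theorem}

\begin{proof}
For $z\in[1/4,1]^n$ let $x=z^{[1/m]}$ and
\[
f(z)=\frac1m\Big(\sum_iz_i-\B x^m\Big)-b^Tx .
\]
Then $\partial f/\partial z_i=F_i(x)/(mx_i^d)$. The gradient vanishes at $z^*=(x^*)^{[m]}$, which lies in the box. The function $\B x^m$ is a nonnegative combination of geometric means of $z$, so it is concave. The term $-b^Tx$ makes $f$ strongly convex with modulus at least $d/(m^2\kappa)$. The second derivatives of a geometric mean are bounded on the box, and the terms involving a given $z_i$ have total coefficient at most $m$. Hence the Hessian has absolute row sums $O(1)$, and $\nabla f$ has a Lipschitz constant $L=O(1)$.

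Nesterov's method \cite[Theorem 2]{Nes}, started at $z_0$, uses $k$ gradients at points of the box to find a point of the box with $f(z)-f(z^*)\le2L\|z_0-z^*\|_2^2/k^2$. So $O(\sqrt\kappa)$ evaluations halve the distance to $z^*$, which is initially at most $\sqrt n$. We restart $O(\ln(1/\eps))$ times and return $z^{[d/m]}$. The result follows from $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ and the Lipschitz continuity of $t^{d/m}$ on $[1/4,1]$.
\end{proof}

We now describe the tensors used in the lower bounds. Let $n=mN$. We index the coordinates by pairs $(v,a)$, where $v\in\{1,\ldots,N\}$ is called a \emph{site} and $1\le a\le m$. A vector $x\in R^n$ thus has $m$ \emph{slices} $x^{(1)},\ldots,x^{(m)}\in R^N$.

An \emph{array} is a family $W=(W_{\bf v})$ of real numbers indexed by the $m$-tuples ${\bf v}=(v_1,\ldots,v_m)$ of sites. We call $W_{v\ldots v}$ the \emph{loop} at $v$. Let $\B_W$ be the tensor with entry $W_{\bf v}/d!$ at every permutation of $((v_1,1),\ldots,(v_m,m))$ and zero elsewhere. It is symmetric, it vanishes when an index is repeated, and
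\[
(\B_Wx^d)_{(v,a)}=\sum_{{\bf v}:\,v_a=v}W_{\bf v}\prod_{c\ne a}x^{(c)}_{v_c}.
\]
Therefore any $W\ge0$ for which $\B_W$ satisfies (\ref{class}) defines an equation in ${\cal C}(n,\kappa)$. For this equation,
\begin{equation}\label{Bu}
(Bu)_{(v,a)}=\sum_{{\bf v}:\,v_a=v}W_{\bf v}\,\frac1d\sum_{c\ne a}u^{(c)}_{v_c}.
\end{equation}

Example 1.2 generalizes to the array
\[
D(p,q)=\sum_{a=1}^mq^{\otimes(a-1)}\otimes p\otimes q^{\otimes(m-a)}-p^{\otimes m}-d\,q^{\otimes m},
\qquad p,q\in R^N.
\]

\begin{lemma}\label{lm:invisible}
If $p-q$ is orthogonal to every slice of $x$, then $\B_{D(p,q)}x^d=0$.
\end{lemma}

\begin{proof}
Slice $a$ of this vector is $(p+dq-p-dq)\prod_{c\ne a}\ip{q}{x^{(c)}}$.
\end{proof}

\section{A Lower Bound for All Methods That Approximate from Below}

We build sets of sites $L_0,\ldots,L_k$ such that $\e-y^*$ is at least about $\rho^j/2$ on $L_j$. The sets are small, so $y^*$ is close to $\e$ on average. However, a large set of sites chosen after $j$ evaluations will meet $L_j$ with high probability. A method that must stay below $y^*$ then has to underestimate almost every coordinate.

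Fix $k\ge0$ and $0<\gamma<1/\kappa$, and put
\[
\lambda=\rho-2\gamma,\quad \theta=\frac{1-\kappa\gamma}{2+\kappa\gamma},\quad
C=\Big\lceil\frac d\gamma\Big\rceil,\quad
\sigma=\frac{\gamma}{3(k+1)m^m},\quad \delta=\frac{\sigma}{2^{m+1}}.
\]
Let $e_v$ be the unit vector of the site $v$. A \emph{star} is a tuple $\tau=(v,w_1,\ldots,w_C)$ of sites, with center $v$ and leaves $w_i$. Its array is
\[
S_\tau=\frac\lambda C\sum_{i=1}^CD(e_v,e_{w_i}).
\]
On $N$ sites we also define the array $\omega_{\bf v}=N^{1-\#{\bf v}}$, where $\#{\bf v}$ is the number of distinct sites in ${\bf v}$. The row sums of $\B_\omega$ are at most $m^m$, because each equality pattern of the $m$ positions contributes at most one.

A \emph{configuration of stage $j$} is an array together with disjoint sets of sites $L_0,\ldots,L_j$, obtained by the rules below. Sites outside these sets are \emph{free}. A star is \emph{legal} if its center is free and its leaves are distinct members of $L_j$.
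\begin{itemize}
\item[(R1)] For stage $0$, choose any $L_0$. The loops are $1-2/\kappa$ on $L_0$ and $\rho-\gamma$ elsewhere. All other entries are zero.
\item[(R2)] To pass from stage $j$ to stage $j+1$, add an array $Z$ with $0\le Z\le3\sigma\omega$. Then either set $L_{j+1}=\emptyset$, or add $S_\tau$ for one legal star and let $L_{j+1}$ consist of its center.
\item[(R3)] A disjoint union of configurations of stage $j$, with block diagonal array, is a configuration of stage $j$.
\end{itemize}

\begin{lemma}\label{lm:config}
Every configuration of stage $j\le k$ on $N$ sites defines an equation in ${\cal C}(mN,\kappa)$. Its vector $u=\e-y^*$ is at least $\theta\lambda^j$ at all coordinates of the sites in $L_j$, and $\av(u)\le\kappa\gamma+|L_0|/N$.
\end{lemma}

\begin{proof}
A legal star lowers the loop at its center by $\lambda$ and the loop at each leaf by $\lambda d/C\le\gamma$. It lowers no other entry. A site is a center at most once and a leaf at most once, and sites of $L_0$ are never centers. So the array is nonnegative, and the loops on $L_0$ are at least $1-2/\kappa-\gamma$.

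By Lemma \ref{lm:invisible} with $x=\e$, stars do not change the row sums. The arrays $Z$ raise each row sum by at most $\gamma$ in total. Hence the row sums lie in $[1-2/\kappa,1-2/\kappa+\gamma]$ on $L_0$ and in $[\rho-\gamma,\rho]$ elsewhere. This proves (\ref{class}), and (\ref{mean}) gives the bound on $\av(u)$.

Let $\underline u_v=\min_au_{(v,a)}$. For $v\in L_0$, (\ref{deficit}) and (\ref{Bu}) give
\[
\underline u_v\ge1/\kappa-\gamma+(1-2/\kappa-\gamma)\underline u_v,
\]
that is, $\underline u_v\ge\theta$. For the center $v$ of an added star they give $\underline u_v\ge\frac\lambda C\sum_i\underline u_{w_i}$. Induction over the sets $L_i$ completes the proof.
\end{proof}

Next we show that many stars can be concealed from given queries. Consider at most $k$ queries, and let $V\subseteq R^N$ be the span of their slices. Two sites $v,w$ are \emph{twins} if there is a vector $\zeta$ with $\|\zeta\|_\infty\le\delta/N$ and $e_v-\zeta-e_w\perp V$.

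\begin{lemma}\label{lm:twins}
The following statements hold.
\begin{itemize}
\item[(i)] For each $\xi>0$ there is a number $Q$, independent of $N$ and of the queries, such that all but at most $\xi N$ sites can be divided into $Q$ possibly empty classes of pairwise twins.
\item[(ii)] If all leaves of a star $\tau$ are twins of its center, there is an array $H$ with $|H-S_\tau|\le\sigma\omega$ such that $\B_Hx^d=0$ for every query $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $r=\dim V\le mk$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $V$ with the norm $\|\cdot\|_1/N$, and extend the functionals by the Hahn--Banach theorem. We get a basis $f_1,\ldots,f_r$ of $V$ with $\|f_i\|_1=N$, and biorthogonal vectors $g_1,\ldots,g_r$ with $\|g_i\|_\infty\le1/N$.

Put $\Phi(v)=(f_1(v),\ldots,f_r(v))$. The mean of $\|\Phi(v)\|_1$ over the sites is $r$. So all but at most $\xi N$ sites have $\|\Phi(v)\|_1\le mk/\xi$. Cut this ball into $Q$ pieces of $\ell_1$-diameter at most $\delta$. If $\Phi(v)$ and $\Phi(w)$ lie in one piece, then $\zeta=\sum_i(f_i(v)-f_i(w))g_i$ shows that $v,w$ are twins.

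(ii) Let $\zeta_i$ be the vector for the pair $v,w_i$, and put
\[
H=\frac\lambda C\sum_iD(e_v-\zeta_i,e_{w_i}).
\]
Lemma \ref{lm:invisible} gives $\B_Hx^d=0$. The difference $D(e_v-\zeta,e_w)-D(e_v,e_w)$ expands into fewer than $2^{m+1}$ signed tensor products. Each has some number $l\ge1$ of factors $\zeta$, and its other factors all equal one unit vector. Its entries vanish unless $\#{\bf v}\le l+1$, and they are at most $(\delta/N)^l$ in modulus. So each product is bounded by $\delta\omega$, which proves the estimate.
\end{proof}

We always take the first admissible division in a fixed enumeration, and the vectors $\zeta_i$ of least Euclidean norm. These choices are semialgebraic, hence Borel, functions of the queries.

The array $H$ depends on the queries, which in turn depend on the equation. The next lemma deals with this dependence. We extend the rules of a deterministic method arbitrarily, so that it runs on all real arrays. The list of its queries and answers is its \emph{transcript}.

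\begin{lemma}\label{lm:shear}
Fix a deterministic method. Let $H(W)$ be an array that is a Borel function of the transcript on $W$ and satisfies $\B_{H(W)}x^d=0$ for all queries $x$ in that transcript. Then $W\mapsto W+H(W)$ is a bijection that preserves both the transcript and Lebesgue measure.
\end{lemma}

\begin{proof}
Induction on the queries shows that the transcript is preserved. The inverse is $W\mapsto W-H(W)$.

Up to known terms, each answer is a list of linear functionals of $W$. Go through these functionals in order, discard those in the span of the earlier ones, and orthonormalize the rest to get $a_1,\ldots,a_r$. Complete this list by a fixed Borel rule to an orthonormal basis of the space of arrays, and let $z_i=\ip{a_i}{W}$. Each $a_i$ is a Borel function of $z_1,\ldots,z_{i-1}$. Hence $W\mapsto z$ is a Borel bijection that preserves the Euclidean norm. By successive conditioning it takes a standard Gaussian array to a standard Gaussian vector. The Gaussian density depends only on the norm, so the map preserves Lebesgue measure as well.

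For fixed $r_0$, the event $r=r_0$ and the transcript on this event depend only on $z_1,\ldots,z_{r_0}$. On this event, adding $H(W)$ fixes these coordinates and translates the others by a function of them. Fubini's theorem completes the proof.
\end{proof}

The following lemma is the central step. A method in it returns a set of sites.

\begin{lemma}\label{lm:hide}
For $0\le j\le k$ and $0<\eta<1$ there are a number $N$ and a random configuration of stage $j$ on $N$ sites with the following properties.
\begin{itemize}
\item[(a)] At most $\eta N$ sites are not free.
\item[(b)] For every method that makes $j$ evaluations and returns a set $X$,
\[
\Pr\big(|X|\ge\eta N\mbox{ and }|X\cap L_j|<C\big)\le\eta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By conditioning on the seed, it suffices to verify (b) for deterministic methods. For $j=0$, let $L_0$ be a uniformly random set of $\lfloor\eta N\rfloor$ sites. If $|X|\ge\eta N$, then $|X\cap L_0|$ has mean at least $\eta\lfloor\eta N\rfloor$ and variance at most its mean. Chebyshev's inequality gives (b) for large $N$.

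Suppose that the lemma holds at a stage $j<k$ for all values of the parameter, and let $\eta$ be given. Put $\xi=\eta^2/24$. Take $Q$ from Lemma \ref{lm:twins}(i) for the proportion $\xi/3$, and put $\eta'=\xi/(3Q+3)$. Let $\Gamma$ be a random configuration of stage $j$ for the parameter $\eta'$, with $N$ sites and array $W_0$. Property (b) for the set of all sites shows that $L_j$ is sometimes nonempty, so $\eta'N\ge1$ by (a).

We apply (R2) to $\Gamma$ in two ways.
\begin{itemize}
\item In the \emph{plain model}, $Z$ is uniform on the box $[\sigma\omega,2\sigma\omega]$ and no star is added.
\item In the \emph{planted model}, $Z$ is uniform on $[0,3\sigma\omega]$. A star is drawn uniformly from all $N^{C+1}$ tuples and is added if it is legal.
\end{itemize}
A \emph{block} follows the planted model with probability $\xi$ and the plain model otherwise. All these draws are independent of each other and of $\Gamma$.

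\medskip\noindent
{\it One block.} Let $p=\xi N^{-C-1}3^{-N^m}$. We claim that every method with $j+1$ evaluations on a block satisfies
\begin{equation}\label{block}
\Pr(X\cap L_{j+1}\ne\emptyset)\ge p\,\big(\Pr(|X|\ge\xi N)-2\xi\big).
\end{equation}
The inequality is linear in the probabilities, so we may assume that the method is deterministic. For a star $\tau$, let $A_\tau$ be the set of arrays on which the center of $\tau$ belongs to $X$ and all its leaves are twins of the center, with respect to the $j+1$ queries. Membership in $A_\tau$ depends only on the transcript.

Consider the plain model and condition on $Z$. All $j+1$ queries are determined by the first $j$ answers. Hence each of the $Q$ twin classes is the output of a method that makes only $j$ evaluations on $\Gamma$. By (b), with probability at least $1-Q\eta'\ge1-\xi$, every class with at least $\eta'N$ sites contains $C$ members of $L_j$. In that case all but at most
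\[
(\xi/3+Q\eta'+\eta')N<\xi N
\]
sites are free and have $C$ twins in $L_j$. If also $|X|\ge\xi N$, the array lies in $A_\tau$ for some legal $\tau$. Therefore
\begin{equation}\label{plain}
\mathbb E\sum_{\tau\ {\rm legal}}{\Pr}_{\rm plain}(A_\tau\mid\Gamma)
\ge{\Pr}_{\rm plain}(|X|\ge\xi N)-\xi\ge\Pr(|X|\ge\xi N)-2\xi .
\end{equation}

Now fix $\Gamma$ and a legal $\tau$. Apply Lemma \ref{lm:shear}, with $H$ given by Lemma \ref{lm:twins}(ii) on $A_\tau$ and $H=0$ elsewhere. The resulting map sends
\[
A_\tau\cap(W_0+[\sigma\omega,2\sigma\omega])\quad\mbox{into}\quad
A_\tau\cap(W_0+S_\tau+[0,3\sigma\omega]).
\]
The volumes of the two boxes have ratio $3^{-N^m}$, so
\[
{\Pr}_{\rm planted}(A_\tau\mid\Gamma,\tau)\ge3^{-N^m}\,{\Pr}_{\rm plain}(A_\tau\mid\Gamma).
\]
The star $\tau$ is added with probability $\xi N^{-C-1}$. If it is added and $A_\tau$ occurs, then $X$ meets $L_{j+1}$. Summing over the legal stars and using (\ref{plain}) proves (\ref{block}).

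\medskip\noindent
{\it Many blocks.} Take the disjoint union of $R$ independent blocks. The proportion of sites that are not free is at most $\eta'+1/N\le2\eta'\le\eta$, which is (a).

Run a deterministic method with $j+1$ evaluations on the union. Let $X_i$ be the part of its output in block $i$. Let $h_i$ be the conditional probability, given the transcript, that $X_i$ meets $L_{j+1}$. Call block $i$ \emph{bad} if $|X_i|\ge\xi N$ and $h_i<p\xi$.

A randomized method on block $i$ alone can simulate the other blocks, and return $X_i$ if block $i$ is bad and the empty set otherwise. Its output meets $L_{j+1}$ with probability at most $p\xi$. By (\ref{block}), block $i$ is bad with probability at most $3\xi$. By Markov's inequality, fewer than $\eta R/4$ blocks are bad, except with probability at most $12\xi/\eta=\eta/2$.

If $|X|\ge\eta RN$, then at least $(\eta-\xi)R\ge\eta R/2$ blocks have $|X_i|\ge\xi N$. If in addition fewer than $\eta R/4$ blocks are bad, we obtain
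\begin{equation}\label{sumh}
\sum_ih_i\ge p\xi\eta R/4 .
\end{equation}
The blocks are conditionally independent given the transcript. This follows by induction on the queries: given the earlier answers, the next answer is a list of $R$ functions, each of a single block, and conditioning on such a list preserves a product law. So, given the transcript, $|X\cap L_{j+1}|$ is a sum of independent indicators with means $h_i$. When (\ref{sumh}) holds and $R$ is large, Chebyshev's inequality shows that this sum is less than $C$ with probability at most $\eta/2$. The choice of $R$ does not depend on the method. This proves (b).
\end{proof}

We can now show that Theorem \ref{th:upper} is exact.

\begin{theorem}\label{th:main}
Let $m\ge3$, $\kappa\ge4$, $k\ge0$, $0\le\eps<\frac12\rho^k$ and $\eta>0$. There are a dimension $n$ and a probability distribution on ${\cal C}(n,\kappa)$ under which every deterministic or randomized method with at most $k$ evaluations returns a lower $\eps$-solution with probability at most $\eta$.
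\end{theorem}

\begin{proof}
Since $\theta\lambda^k\to\frac12\rho^k$ as $\gamma\to0$, we can choose $\gamma$ and decrease $\eta$ so that
\[
(1-\eta)\theta\lambda^k-\kappa\gamma-\eta>\eps .
\]
Take the random configuration of stage $k$ from Lemma \ref{lm:hide}. Given the output $\hat y$, let $X$ be the set of sites at which some coordinate of $\hat y$ exceeds $1-\theta\lambda^k$.

If $\hat y\le y^*$, then $X\cap L_k=\emptyset$ by Lemma \ref{lm:config}. So, outside an event of probability at most $\eta$, the inequality $\hat y\le y^*$ implies $|X|<\eta N$. It also implies $\hat y\le\e$. In this case Lemma \ref{lm:config} gives
\[
\frac1n\|y^*-\hat y\|_1=\av(\e-\hat y)-\av(u)\ge(1-\eta)\theta\lambda^k-\kappa\gamma-\eta>\eps .
\qedhere
\]
\end{proof}

{\bf Remark.} The approximate Newton method \cite[Algorithm 4.1]{LGW}, started at $x_0^{[d]}=\e/2$, keeps its iterates in ${\cal S}$ and finds the $k$th one with at most $2k$ evaluations. Whatever its parameters $\alpha_k\in(0,1]$ are, the supremum of its mean error over the classes ${\cal C}(n,\kappa)$ is therefore at least $\frac12\rho^{2k}$.

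\medskip
The theorem also limits methods that are not monotone, if they must be accurate in every coordinate.

\begin{corollary}\label{cor}
Let $0<\eps<1/2$. Suppose that for every $n$ some method with $k$ evaluations returns, with probability at least $1/2$ on each equation in ${\cal C}(n,\kappa)$, a vector with $|\hat y-y^*|\le\eps y^*$. Then $\rho^k\le4\eps$. The same holds if it returns $\hat x\ge0$ with $\|F(\hat x)\|_\infty\le\eps\|b\|_\infty$.
\end{corollary}

\begin{proof}
The vector $\hat y/(1+\eps)$ is a lower $2\eps$-solution, so Theorem \ref{th:main} gives $2\eps\ge\frac12\rho^k$. By Lemma \ref{lm:basic}(i), the residual condition implies $|\hat x^{[d]}-y^*|\le\eps y^*$.
\end{proof}

By the proof of Theorem \ref{th:upper}, the unit step attains $|\hat y-y^*|\le\eps y^*$ once $\rho^k\le2\eps$. Hence no choice of step sizes, including $\alpha\in(1,2)$, lowers the dimension-free worst-case count for this accuracy by more than $\kappa\ln2+1$, however small $\eps$ is.

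\section{Improvement in a Fixed Dimension}

In this section we determine how much a deterministic method gains from a bound on the dimension. Write $\Lambda=\ln(1/\eps)$. We assume throughout that
\begin{equation}\label{range}
0<\eps\le1/200,\qquad n=mN\ge(m\kappa/\eps)^8,\qquad N\mbox{ an integer}.
\end{equation}

We begin with the lower bound. As in \cite{NY}, the equation is built while the method runs. The levels have geometrically decreasing sizes, as in the graphs on which random walks travel fastest \cite{Vir}. They are selected by the vertex argument familiar from discrepancy theory \cite{BF}.

\begin{lemma}\label{lm:det}
Assume (\ref{range}) and
\[
0\le k\le\min\Big\{\frac{\kappa\Lambda}{24m},\ \sqrt{\frac{\kappa\Lambda\ln n}{48m}}\Big\}.
\]
Every deterministic method with $k$ evaluations fails to return a lower $\eps$-solution on some equation in ${\cal C}(n,\kappa)$.
\end{lemma}

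\begin{proof}
The case $k=0$ is clear, since constant row sums give equations with $y^*=\e$ and with $y^*=\e/2$. For $k\ge1$ put
\[
h=\min\Big\{1,\frac{\ln n}{2k}\Big\},\qquad J=2m(k+1)^2,
\]
and let $n_i=\kappa J\exp(h(k-i))$ for $1\le i\le k$ and $n_0=\kappa n_1$. We have $\kappa+k\le\kappa\Lambda$ and $\Lambda^3\le1/\eps$. So (\ref{range}) gives
\begin{equation}\label{mass}
\sum_{i=0}^kn_i\le(\kappa+k)\kappa J\sqrt n\le2m\kappa^4\Lambda^3\sqrt n\le\eps N .
\end{equation}

\noindent
{\it The equation.} Regard the output $\hat y$ as query number $k+1$, which needs no answer. Let $\nu_0=\e\in R^N$. When query $j+1$ arrives, where $0\le j\le k$, let $V_j$ be the span of $\e$ and the slices of the first $j+1$ queries. Write $r_j=\nu_j/\|\nu_j\|_1$. Choose a vertex $\mu_j$ of the polytope
\[
\{\mu\mid 0\le\mu\le\nu_j,\ \ \mu-n_jr_j\perp V_j\},
\]
which contains $n_jr_j$ by (\ref{mass}). Put $p_j=\mu_j/n_j$ and $\nu_{j+1}=\nu_j-\mu_j$. Answer the query with the array
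\[
W_j=\Big(\rho-\frac1\kappa\Big)n_0p_0^{\otimes m}
+\sum_{i=1}^jn_i\Big(\rho\,p_i^{\otimes m}+\frac{D(p_i,p_{i-1})}{2m}\Big)
+\rho\|\nu_{j+1}\|_1r_{j+1}^{\otimes m}.
\]

For $j\ge1$, the probability vectors $p_{j-1},r_j,p_j,r_{j+1}$ define the same functional on $V_{j-1}$. Together with $\mu_j+\nu_{j+1}=\nu_j$ and Lemma \ref{lm:invisible}, this shows that $W_j$ and $W_{j-1}$ give the same answers to the first $j$ queries. So all answers are those of $W_k$.

The array $W_k$ is nonnegative, since the terms $D$ subtract at most $n_i/2$ from the coefficient of $p_i^{\otimes m}$. Every slice of its row sum vector is $\rho\e-\mu_0/\kappa$. Hence it defines an equation in ${\cal C}(n,\kappa)$, and (\ref{mean}) gives $\av(u)\le n_0/N\le\eps$.

\medskip\noindent
{\it The solution.} The array $W_k$ is invariant under permutations of its positions. By uniqueness all slices of $u$ are equal, and we denote them by $u$ as well. Put $U_i=\ip{p_i}{u}$.

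Call a site \emph{split} if some $\mu_i(v)$ is not $0$ or $1$. At the first such $i$ we have $0<\mu_i(v)<\nu_i(v)$. A vertex has at most $\dim V_i\le m(k+1)+1$ coordinates of this kind. So at most $J$ sites are split, and $p_i$ gives mass at least $1-J/n_i\ge\rho$ to the sites with $\mu_i(v)=1$.

By (\ref{Bu}), for probability vectors $p,q$ the arrays $p^{\otimes m}$ and $D(p,q)$ contribute $\ip pu p$ and $\ip{q-p}{u}(p-q)$ to each slice of $Bu$. Put $\Delta_i=U_{i-1}-U_i$ for $1\le i\le k$, and $\Delta_{k+1}=0$. Applying (\ref{deficit}) at the sites with $\mu_i(v)=1$, and $u\ge0$ at the others, we obtain
\begin{align*}
U_0/\rho&\ge\frac1\kappa+\Big(\rho-\frac1\kappa\Big)U_0-\frac{\Delta_1}{2m\kappa},\\
U_i/\rho&\ge\rho U_i+\frac{\Delta_i-\exp(-h)\Delta_{i+1}}{2m},\qquad1\le i\le k.
\end{align*}
Since $1/\rho-\rho\le3/\kappa$ and $\Delta_1\le U_0$, these inequalities imply
\[
U_0\ge\frac15,\qquad \Delta_i\le\frac{6m}\kappa U_i+\exp(-h)\Delta_{i+1}.
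\]

Let $a=12m/(\kappa h)$, so that $6m/\kappa+a\exp(-h)\le a$. If $\Delta_{i+1}\le aU_{i+1}$, then $\Delta_{i+1}\le aU_i$, because either $\Delta_{i+1}<0$ or $U_{i+1}\le U_i$. Downward induction therefore gives $\Delta_i\le aU_i$ for all $i$. The assumption on $k$ means that $ak\le\Lambda/2$. Thus
\[
U_k\ge(1+a)^{-k}U_0\ge\sqrt\eps/5 .
\]

\noindent
{\it The error.} Suppose $\hat y\le y^*$. Every slice $f$ of $\e-\hat y$ lies in $V_k$ and satisfies $f\ge u\ge0$. Hence
\[
\av(f)\ge\frac{\|\nu_k\|_1}{N}\ip{r_k}{f}\ge(1-\eps)\ip{p_k}{f}\ge(1-\eps)\frac{\sqrt\eps}5>2\eps .
\]
As $\av(u)\le\eps$, the mean error exceeds $\eps$.
\end{proof}

To match this bound we use Newton's method in the variable $y$; compare \cite{LXG}. We truncate the Neumann series of each linear system, as in modified policy iteration \cite{PS}. We then shorten the series by Chebyshev approximation, which is the idea behind Carne's bound for reversible chains \cite{Car}. Below, $\circ$ and quotients of vectors are componentwise.

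\begin{algorithm}\label{alg}{\bf(Truncated Newton Method)}
\begin{itemize}
\item[] {\bf Initial.} Let $y=\e$ and $\delta=1$.
\item[] {\bf Step 1.} If $\delta\le\eps$, return $\hat y=y/(1+\eps)$.
\item[] {\bf Step 2.} Put $\beta=b/y$, $P={\rm diag}(y)^{-1}G'(y)\,{\rm diag}(y)$, $\xi=\delta^2/24$ and $T=\lceil2\kappa\ln(1/\xi)\rceil$. Compute $\tilde w$ with $\|\tilde w-w\|_\infty\le\xi/(4\kappa)$, where
\[
w=P^T\e+\sum_{t=0}^{T-1}P^t\beta
\]
and $P^T$ denotes the $T$th power of $P$.
\item[] {\bf Step 3.} Replace $y$ by $y\circ(\tilde w+\xi\e)$ and $\delta$ by $3\delta^2/4$. Go to Step 1.
\end{itemize}
\end{algorithm}

\begin{lemma}\label{lm:alg}
Under (\ref{range}), Algorithm \ref{alg} returns a lower $\eps$-solution on ${\cal C}(n,\kappa)$. It can be carried out with $O(\sqrt{\kappa\Lambda\ln n})$ evaluations.
\end{lemma}

\begin{proof}
We show by induction that
\begin{equation}\label{inv}
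y-G(y)\ge b,\qquad y^*\le y\le(1+\delta)y^* .
\end{equation}
This holds initially, and at termination it gives $y^*/(1+\eps)\le\hat y\le y^*$.

Assume (\ref{inv}). Then $\e/2\le y\le2\e$ and $\e/(2\kappa)\le\beta\le\e$. Let $x=y^{[1/d]}$. Fix a row $i$, and for ${\bf j}=(j_1,\ldots,j_d)$ put $\pi_{\bf j}=\B_{i{\bf j}}x_{j_1}\cdots x_{j_d}/y_i$. Let $a_{\bf j}(z)$ and $g_{\bf j}(z)$ be the arithmetic and geometric means of $z_{j_1},\ldots,z_{j_d}$. For $z>0$,
\begin{equation}\label{means}
(Pz)_i=\sum_{\bf j}\pi_{\bf j}a_{\bf j}(z)\ge\sum_{\bf j}\pi_{\bf j}g_{\bf j}(z)=\frac{G_i(y\circ z)}{y_i},
\qquad \sum_{\bf j}\pi_{\bf j}\le1-\beta_i .
\end{equation}

Let $v=y^*/y$, so that $v_i=\beta_i+\sum\pi_{\bf j}g_{\bf j}(v)$. Put $\psi(t)=1+c\ln t$ with $c=1/(1+\ln(1+\delta))$. On the interval $[1/(1+\delta),1]$, which contains all entries of $v$, we have $\psi(t)\ge c=t\psi'(t)$. So $\psi(t)/t$ is nonincreasing there, and
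\begin{equation}\label{psi}
\psi(v_i)/v_i\le c(1+\delta)\le1+\delta^2/2 .
\end{equation}
The tangent line $l$ of $\psi$ at $v_i$ satisfies $l\ge\psi$, $l(1)\ge1$ and $l(0)\ge0$. Since $\psi(g_{\bf j}(v))=a_{\bf j}(\psi(v))$, it follows that
\[
\psi(v_i)=\beta_il(1)+\sum\pi_{\bf j}\,l(g_{\bf j}(v))+\Big(1-\beta_i-\sum\pi_{\bf j}\Big)l(0)
\ge\beta_i+(P\psi(v))_i .
\]
Iterating gives $\sum_{t<T}P^t\beta\le\psi(v)$. Also $P^T\e\le(1-1/(2\kappa))^T\e\le\xi\e$. Hence $0<w\le\psi(v)+\xi\e$. Moreover,
\[
(I-P)w=\beta+P^T\big((I-P)\e-\beta\big)\ge\beta .
\]

The vector $w'=\tilde w+\xi\e$ therefore satisfies $0<w'\le\psi(v)+3\xi\e$ and
\[
(I-P)w'\ge\beta-\frac{\xi}{2\kappa}\e+\xi\beta\ge\beta .
\]
For $y^+=y\circ w'$, (\ref{means}) now gives $y^+-G(y^+)\ge b$, and so $y^+\ge y^*$. By (\ref{psi}), every entry of $y^+/y^*=w'/v$ is at most $1+\delta^2/2+6\xi=1+3\delta^2/4$. This proves (\ref{inv}).

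It remains to count the evaluations. The vector $d\,y\circ Pz$ is the derivative at $t=0$ of the polynomial $\B(x+t\,x\circ z)^d$. By interpolation, a product with $P$ costs $m$ evaluations. The matrix $P$ is self-adjoint for the inner product with weights $x_i^m\in[1/4,4]$, and its spectrum lies in $[-1,1]$.

For positive integers $t$ and $K$, there is a polynomial of degree at most $K$ that differs from $z^t$ by at most $2\exp(-K^2/(2t))$ on $[-1,1]$ \cite[Theorem 3.3]{SV}. Replace every positive power in $w$ by this polynomial. The resulting vector $\tilde w$ needs at most $2K$ products with $P$, and
\[
\|\tilde w-w\|_\infty\le8(T+1)\sqrt n\,\exp(-K^2/(2T)).
\]
Since $\delta>\eps$ in Step 2 and (\ref{range}) holds, $K=O(\sqrt{T\ln n})$ is enough.

In pass $j=0,1,\ldots$ we have $\delta=(3/4)^{2^j-1}$ and $T=O(2^j\kappa)$. The last pass has $2^j=O(\Lambda)$. Summing the geometric series gives the stated count.
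\end{proof}

Theorem \ref{th:upper} and Lemmas \ref{lm:det} and \ref{lm:alg} together prove the following result.

\begin{theorem}\label{th:dim}
Let $m\ge3$ and $\kappa\ge4$, and assume (\ref{range}). The least number of evaluations with which a deterministic method finds a lower $\eps$-solution of every equation in ${\cal C}(n,\kappa)$ is
\[
\Theta\Big(\min\Big\{\kappa\ln\frac1\eps,\ \sqrt{\kappa\,\ln\frac1\eps\,\ln n}\Big\}\Big),
\]
with constants depending only on $m$.
\end{theorem}

{\bf Remark.} If $\eps\le1/\kappa$, the order is the same when $\hat y^{[1/d]}$ must belong to ${\cal S}$. Run Algorithm \ref{alg} until $\delta\le\eps/\kappa$. Then (\ref{inv}) gives $y-G(y)\le b+\delta y^*\le(1+\eps)b$, so $\hat y=y/(1+\eps)$ has this property.

\section{Conclusion}

On the symmetric classes ${\cal C}(n,\kappa)$, the unit-step S-MEQM has exactly the best dimension-free error bound among all methods that evaluate $F$ and return a lower bound for the solution. The gains observed in \cite{LGW} thus cannot be turned into a better guarantee of this kind. Such a guarantee has to use the dimension or further properties of the tensor. For deterministic methods in the range (\ref{range}), Theorem \ref{th:dim} gives the best use of the dimension up to a constant factor. Our randomized construction needs a far larger dimension, and the dependence of the randomized complexity on $n$ is not determined here.

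\end{document}
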